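# The Computational Price of Source Error in Hypothesis Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Hypothesis Transfer Learning (HTL) in the model of Du, Koushik, Singh and Póczos, where the target regression function is a known transformation $G(f^{so},w)$ of the source function and an unknown auxiliary function. Their bound for Kernel Ridge Regression amplifies the source error by a polynomial factor, and it requires a Lipschitz unbiased inverse of $G$. We determine the best polynomial-time rate when this requirement is removed.

Let $\varepsilon^2$ be the squared error with which the source can be estimated. With unlimited computation, the source adds $O(\varepsilon^2)$ to the target risk. In polynomial time the optimal worst-case contribution is $\varepsilon^{\gamma+o(1)}$, where $\gamma\in[1,2]$ is the smoothness of $G$ in its first argument. The lower bound assumes subexponential hardness of learning parity with noise. It applies to every polynomial-time learner, even one that holds the whole source sample.

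We also separate transferring a hypothesis from transferring data. For a transformation that is linear in the source, an efficient learner pays $\varepsilon$ given only the hypothesis and $\varepsilon^2$ given source examples as well. An unrestricted learner does not need the examples.

## 1 Introduction

A hypothesis trained on a large source sample is never exact, and a transfer method inherits some of its error. A basic question is how much.

Du et al. (2017) gave a general form to this question. They write
$$f^{ta}(x)=G\big(f^{so}(x),w(x)\big),$$
where the *transformation function* $G$ is known, Lipschitz, and invertible in its second argument. Their algorithm estimates $f^{so}$, converts each target label into a label for the *auxiliary function* $w$, and regresses on the new labels. For Kernel Ridge Regression (KRR) with penalty $\lambda$, their bound multiplies the squared source error $\varepsilon^2$ by $\lambda^{-2}\log n_{ta}$. They suggest that this factor is nearly tight, and they ask for lower bounds.

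The conversion of labels needs an extra assumption: a bounded, Lipschitz, unbiased estimator of the inverse of $G$. Under this assumption the factor is easy to remove (Remark 2 below). But the assumption excludes simple transformations, such as a correction that saturates. It is therefore natural to ask what can be achieved for all Lipschitz invertible $G$.

In this paper we show that a polynomial amplification then does occur and that its cause is computational. We also find its exponent. The table gives the contribution of the source to the target risk.

| Computation | Access to the source | Source term | Results |
|---|---|---|---|
| unlimited | hypothesis only | $O(\varepsilon^2)$ | Theorem 1 |
| polynomial time | source sample, with $G$ $\gamma$-smooth | $\varepsilon^{\gamma+o(1)}$ | Theorems 2, 3 |
| polynomial time | hypothesis only, arbitrary source function | $\varepsilon^{1+o(1)}$ | Theorems 2, 4 |

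Our main result is Theorem 3. It holds under the same kernel and approximation conditions as the KRR theorem of Du et al., for one fixed transformation, kernel and design. It says that in polynomial time, $n_{so}$ source examples give only the guarantee that $n_{so}^{\gamma/2}$ examples give an unrestricted learner. No polynomial amount of target data changes this.

Section 2 gives the setting and reviews earlier work. Section 3 describes the transformations and our algorithm. Section 4 states the matching bounds, and Section 5 asks how much source data must accompany a hypothesis. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem Setup

We observe $n_{so}$ source examples and $n_{ta}$ target examples, all independent. In both domains $X$ has law $P$ and $Y\in[-1,1]$. The conditional means of $Y$ given $X$ are $f^{so}$ and $f^{ta}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$, so the excess risk of $\hat f^{ta}$ is $\|\hat f^{ta}-f^{ta}\|^2$. Clipping to $[-1,1]$ is denoted by $[\,\cdot\,]$.

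As in Steinwart et al. (2009), the noise need not be independent of $X$. Our lower bounds use labels in $\{\pm1\}$. We do not claim them for noise that is independent of $X$.

A learner is *efficient* if it can be trained, and its output evaluated, in time polynomial in the length of its input. Training may be randomized and the output may have any form. In the lower bounds the learner knows $G$, the kernel and $P$. We suppress the rounding of real numbers to polynomially many bits.

### 2.2 Kernel Ridge Regression

Let $K$ be a bounded kernel with separable reproducing kernel Hilbert space $\mathcal H$, and put $K_x=K(x,\cdot)$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of its integral operator on $L_2(P)$. The conditions used by Du et al. are that, for some $p\in(0,1)$ and $C\ge1$,
$$\mu_i\le Ci^{-1/p},\qquad \|h\|_\infty\le C\|h\|_{\mathcal H}^{p}\|h\|^{1-p}\quad(h\in\mathcal H).\tag{1}$$
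The approximation error of $f$ is $A_f(\lambda)=\min_{h\in\mathcal H}\big(\|h-f\|^2+\lambda\|h\|_{\mathcal H}^2\big)$.

We use Corollary 3 of Steinwart et al. (2009) in the following form. Suppose that (1) holds, the labels lie in $[-1,1]$, and the regression function satisfies $A_f(\lambda)\le\lambda^\beta$ with $\beta\in(0,1]$. Then clipped KRR on $n$ examples with $\lambda=n^{-1/(\beta+p)}$ has expected excess risk $O(n^{-\beta/(\beta+p)})$.

### 2.3 Learning Parity with Noise

An LPN oracle in dimension $N$ holds a uniform secret $s\in\mathbb F_2^N$. It returns independent pairs $(\mathbf a,y)$, where $\mathbf a$ is uniform and $y$ is $(-1)^{\mathbf a\cdot s}$ flipped with probability $1/4$. The null oracle returns an independent fair sign as $y$.

**LPN hypothesis.** No randomized algorithm running in time $2^{O(\sqrt N\log N)}$ distinguishes the two oracles with advantage at least $1/4$ for infinitely many $N$.

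The fastest known algorithms take time $2^{\Theta(N/\log N)}$ (Blum et al., 2003). Hypotheses of similar strength are used in cryptography (Yu and Zhang, 2016).

### 2.4 Related work

The theory of HTL goes back to Kuzborskij and Orabona (2013). For the offset $G(a,b)=a+b$, nonparametric upper bounds were given by Wang et al. (2016). Cai and Pu (2024) and Lin and Reimherr (2024) proved bounds for offset models that are minimax up to logarithms; the latter already have no amplification factor. Minami et al. (2023) study affine transformations, and Kwon and Ham (2026) study black-box sources with different features. These results are statistical. We know of no earlier computational lower bound on the source term.

Our algorithm combines known ideas. It descends the matching loss of Auer et al. (1995), as do GLM-tron (Kakade et al., 2011) and its kernel version (Goel and Klivans, 2019). The guarantee of the latter contains the square root of the misspecification error. We add an orthogonal correction in the sense of Chernozhukov et al. (2018) and Foster and Syrgkanis (2023). We also treat all scales at once, in the spirit of Gaillard and Gerchinovitz (2015).

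The closest lower bounds concern a single neuron with adversarial labels. Constant-factor approximation is ruled out by Diakonikolas et al. (2022) under a complexity assumption, and by Guo and Vijayaraghavan (2024) for correlational queries. The latter paper observes that a small perturbation can cancel the correlations of a rarely active neuron, because loss is quadratic in the perturbation and correlation is linear. We use that mechanism. Diakonikolas et al. (2023) use rarely active halfspaces on the cube to show that slow rates are necessary for statistical queries. Reductions from noisy parity to agnostic learning appear in Kalai et al. (2008).

In those problems the perturbation is unrestricted and is never observed on its own. In Theorem 3 it must come from a source function in a prescribed kernel class, which the learner samples directly. We hide it by secret sharing (Shamir, 1979) and by moment matching, as used for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). This step produces the exponent $\gamma$.

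## 3 Transformation Functions

A continuous $G$ that is invertible in $b$ for each $a$ is either increasing in $b$ for all $a$ or decreasing for all $a$. Replacing $w$ by $-w$ if necessary, we take it to be increasing.

For $\gamma\in[1,2]$, we call $G$ **$\gamma$-smooth** with constant $L$ if there is a function $G_1$ with $|G_1|\le L$ such that, for all $a,a',b\in[-1,1]$,
$$|G(a',b)-G(a,b)-G_1(a,b)(a'-a)|\le L|a'-a|^\gamma.\tag{2}$$
Every Lipschitz $G$ is $1$-smooth, with $G_1=0$.

**Example: Saturating Offset.** Let $G(a,b)=a+\sigma(b)$, where
$$\sigma(b)=b\quad(b\ge0),\qquad \sigma(b)=be^{1/b}\quad(b<0).$$
The function $\sigma$ is an increasing $1$-Lipschitz bijection of $\mathbb R$. The correction to the source is nearly switched off where $w$ is slightly negative. This $G$ is $2$-smooth.

**Example: Recalibrated Source.** Let $G(a,b)=g(a)+\sigma(b)$ for a known curve $g$. This transformation is as smooth as $g$.

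### 3.1 A Debiased Algorithm

We never invert $G$. We extend it to all $b\in\mathbb R$ by
$$\bar G(a,b)=G(a,[b])+L(b-[b])$$
and run a preconditioned stochastic gradient method. The parameter $\beta_w$ is defined in Assumption 3 below.

> **Algorithm 1.**
> **Inputs:** a hypothesis $\hat f^{so}$ with values in $[-1,1]$, $2n$ target examples and $n$ source examples.
>
> 1. Let $\hat\Sigma$ be the average of $K_X\otimes K_X$ over the first $n$ target inputs.
> 2. For $0\le i\le J=\lfloor\log_2 n/(\beta_w+p)\rfloor$, put $\lambda_i=2^{-i}$ and $\eta_i=n^{-1/2}\lambda_i^{(\beta_w+p)/2}$. Let $\Lambda=\sum_i\eta_i(\hat\Sigma+\lambda_i)^{-1}$.
> 3. Set $v_1=0$. For $t=1,\dots,n$, take a fresh target example $(X,Y)$ and a fresh source example $(X',Y')$. Set $v_{t+1}=v_t-\Lambda\xi_t$, where
> $$\xi_t=\big(\bar G(\hat f^{so}(X),v_t(X))-Y\big)K_X+G_1\big(\hat f^{so}(X'),[v_t(X')]\big)\big(Y'-\hat f^{so}(X')\big)K_{X'}.$$
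>
> **Output:** $\hat f^{ta}=\big[\frac1n\sum_{t=1}^n\bar G(\hat f^{so},v_t)\big]$.

The second term of $\xi_t$ uses source labels to remove the first-order effect of $\hat f^{so}-f^{so}$.

**Remark 1:** Let $\mathbf K$ be the Gram matrix of the inputs in step 1, and let $\mathbf k_x$ be the vector of their kernel values with $x$. Then
$$\langle K_x,(\hat\Sigma+\lambda)^{-1}K_{x'}\rangle_{\mathcal H}=\lambda^{-1}\big(K(x,x')-\mathbf k_x^\top(\mathbf K+n\lambda I)^{-1}\mathbf k_{x'}\big).$$
So the algorithm uses polynomially many arithmetic operations and evaluations of $K$, $G$, $G_1$ and $\hat f^{so}$. It does not need to know $P$.

## 4 Excess Risk Analyses

We make the following assumptions. Constants in $O(\cdot)$ depend only on their parameters and on the bound on $K$.

**Assumption 1.** On $[-1,1]^2$, the function $G$ is $L$-Lipschitz in each argument, strictly increasing in the second, and $\gamma$-smooth with constant $L$.

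**Assumption 2.** The pair $(K,P)$ satisfies (1).

**Assumption 3.** We have $f^{ta}=G(f^{so},w)$, where $|w|\le1$ and $A_w(\lambda)\le\lambda^{\beta_w}$ for all $\lambda>0$, with $\beta_w\in(0,1]$.

**Assumption 4.** We have $A_{f^{so}}(\lambda)\le\lambda^{\beta_{so}}$ for all $\lambda>0$, with $\beta_{so}\in(0,1]$.

Under Assumptions 2 and 4, KRR estimates the source with squared error $O(\varepsilon_{so}^2)$, where
$$\varepsilon_{so}^2=n_{so}^{-\beta_{so}/(\beta_{so}+p)}.$$
We call $\hat f^{so}$ an *$\varepsilon$-accurate hypothesis* if it takes values in $[-1,1]$, is independent of the examples used afterwards, and satisfies $\mathbf E\|\hat f^{so}-f^{so}\|^2\le\varepsilon^2$.

We first record a benchmark. It follows from standard arguments.

**Theorem 1.** *Under Assumptions 1–3, there is an estimator that uses only an $\varepsilon$-accurate hypothesis and the target sample and satisfies*
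$$\mathbf E\|\hat f^{ta}-f^{ta}\|^2=O\big(\varepsilon^2+n_{ta}^{-\beta_w/(\beta_w+p)}\log n_{ta}\big).$$

Statistically, then, there is no amplification and $\gamma$ plays no role. However, this estimator searches a net of superpolynomial size.

**Remark 2:** The factor $\lambda^{-2}\log n_{ta}$ is also unnecessary for the algorithm of Du et al. under their assumptions. Let $n=n_{ta}$, and suppose the source error changes the converted labels by $e_1,\dots,e_n$. The KRR fit then changes by a function $h$ with
$$\langle h,(\hat\Sigma+\lambda)h\rangle_{\mathcal H}=\frac1n\sum_ie_ih(X_i).$$
By Cauchy–Schwarz this quantity is at most $\frac1n\sum_ie_i^2$. Lemma 1 gives $\|h\|^2\le\frac2n\sum_ie_i^2$ with high probability. If the conversion is Lipschitz, the right side has mean $O(\varepsilon^2)$.

### 4.1 Upper Bound in Polynomial Time

Let $r(n)=n^{-\min\{1/2,\ \beta_w/(\beta_w+p)\}}$, multiplied by $\log n$ when $\beta_w=p$.

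**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 with an $\varepsilon$-accurate hypothesis satisfies*
$$\mathbf E\|\hat f^{ta}-f^{ta}\|^2=O\big(\varepsilon^\gamma+r(n)\big).$$
*If Assumption 4 also holds and $n_{so}\ge n_{ta}$, then training $\hat f^{so}$ by KRR on half of the source sample gives risk $O(\varepsilon_{so}^\gamma+r(n_{ta}))$.*

Taking $G_1=0$, the algorithm needs no source examples and has risk $O(\varepsilon+r(n))$. If the slope of $G$ in $b$ is bounded below, the same version has source term $O(\varepsilon^2)$; see Appendix A.2. With enough source data, a loss can therefore occur only when $G$ is both flat in $b$ and less than $2$-smooth in $a$.

### 4.2 Lower Bound in Polynomial Time

Our main theorem shows that the exponent $\gamma$ cannot be improved.

**Theorem 3.** *Fix rational $\gamma\in[1,2]$, $p\in(0,1)$ and $\beta_{so},\beta_w\in(0,1]$. There are an explicit transformation $G(a,b)=g(a)+\sigma(b)$, a kernel $K$ and a design $P$ on $[0,1]$ that satisfy Assumptions 1 and 2 and have the following property.*

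*Assume the LPN hypothesis, and fix an efficient learner and constants $\kappa,\eta>0$. For all sufficiently large $n_{so}$ and all $n_{ta}\le n_{so}^\kappa$,*
$$\sup\ \mathbf E\|\hat f^{ta}-f^{ta}\|^2\ \ge\ \varepsilon_{so}^{\gamma+\eta}.$$
*The supremum is over pairs $(f^{so},w)$ satisfying Assumptions 3 and 4, with labels in $\{\pm1\}$. It may be restricted to $\|w\|_{\mathcal H}\le1$.*

We sketch the construction, ignoring factors $q^{o(1)}$. The function $\sigma(w)$ is essentially the indicator of an event of probability $q$, so failing to find the event costs risk $q$. The low-degree Fourier part of this indicator has height only $q$. We arrange that $g(f^{so})$ cancels this part exactly, and what remains is hard to distinguish from noise under LPN.

A $\gamma$-smooth $g$ can produce a term of height $q$ from a source of height $q^{1/\gamma}$. Finally, we encode this term in the source so that a sample with $\varepsilon_{so}\approx q^{1/\gamma}$ carries almost no information about it.

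We can now state the full rate. Its target term reflects the slow-rate phenomenon of Diakonikolas et al. (2023). We include a short proof of that term for completeness.

**Corollary 1.** *Assume the LPN hypothesis, take $(G,K,P)$ from Theorem 3, and let $n_{ta}\le n_{so}\le n_{ta}^\kappa$. The optimal worst-case risk of an efficient learner under Assumptions 3 and 4 is*
$$\Big(n_{so}^{-\frac\gamma2\cdot\frac{\beta_{so}}{\beta_{so}+p}}+n_{ta}^{-\min\left\{\frac12,\ \frac{\beta_w}{\beta_w+p}\right\}}\Big)^{1+o(1)}.$$
*Algorithm 1 attains this rate for every $(G,K,P)$ satisfying Assumptions 1 and 2.*

When $\beta_w\le p$, the target term agrees with Theorem 1, so the whole gap comes from the source. For example, let $p=\beta_w=1/2$, $\beta_{so}=1/6$ and $n_{so}=n_{ta}^2$. Unlimited computation gives risk $n_{ta}^{-1/2+o(1)}$, while the best efficient rate is $n_{ta}^{-\gamma/4+o(1)}$.

## 5 Transferring a Hypothesis or Transferring Data

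One attraction of HTL is that the source sample can be discarded. Theorem 1 supports this for unrestricted learners, but Algorithm 1 uses source examples. We now show that they are needed. In this section we drop Assumption 4, so the source is any bounded function for which a good hypothesis is available.

**Theorem 4.** *Assume the LPN hypothesis. Let $G(a,b)=a+\sigma(b)$ and take $(K,P)$ from Theorem 3. An efficient learner receives:*

- *an integer $1/\varepsilon$, written in unary;*
- *a hypothesis with $\|\hat f^{so}-f^{so}\|_\infty\le\varepsilon$;*
- *$n_{so}\ge0$ source examples and $n_{ta}$ target examples.*

*Put $\tau=\min\{\varepsilon,n_{so}^{-1/2}\}$ and fix $\kappa,\eta>0$. If $\tau$ is sufficiently small and $n_{ta}\le\tau^{-\kappa}$, then some instance with $|w|\le1$ and $\|w\|_{\mathcal H}\le1$ has*
$$\mathbf E\|\hat f^{ta}-f^{ta}\|^2\ge\tau^{1+\eta}.$$

**Remark 3:** For this class, Theorem 2 gives risk $O\big(\min\{\varepsilon,\ \varepsilon^2+n_{so}^{-1/2}\}+n_{ta}^{-1/2}\big)$. Take $n_{ta}=\varepsilon^{-4}$. Up to factors $\varepsilon^{o(1)}$, the optimal efficient risk stays at $\varepsilon$ until $n_{so}=\varepsilon^{-2}$. It then decreases as $n_{so}^{-1/2}$ and reaches $\varepsilon^2$ at $n_{so}=\varepsilon^{-4}$. An unrestricted learner attains $O(\varepsilon^2)$ with $n_{so}=0$.

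## 6 Conclusion and Future Works

We determined how far the kernel bound of Du et al. can be improved for Lipschitz invertible transformations. The source error need not be amplified statistically. In polynomial time, under the LPN hypothesis, its optimal exponent equals the smoothness of the transformation.

Two questions remain. First, when the noise is independent of $X$, higher moments of the labels carry information that binary labels lack, and the efficient rate may be better. Second, our $\sigma$ is flat to infinite order on one side of the origin. We do not know the optimal exponent when the slope vanishes only to finite order.

## A Proofs

### A.1 Proof of Theorem 1

Write $\beta=\beta_w$ and $\lambda_*=n^{-1/(\beta+p)}$. Let $\Sigma=\mathbf E[K_X\otimes K_X]$, so that $\langle h,\Sigma h\rangle_{\mathcal H}=\|h\|^2$. Let $\hat\Sigma$ be its empirical version on $n$ inputs.

**Lemma 1.** *With probability $1-O(1/n)$, for all $\lambda\ge\lambda_*$ and all $x$,*
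$$\tfrac12(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq\tfrac32(\Sigma+\lambda),\qquad\langle K_x,(\hat\Sigma+\lambda)^{-1}K_x\rangle_{\mathcal H}\le2C^2\lambda^{-p}.$$

*Proof.* By (1),
$$h(x)^2\le C^2\lambda^{-p}(\lambda\|h\|_{\mathcal H}^2)^p(\|h\|^2)^{1-p}\le C^2\lambda^{-p}\langle h,(\Sigma+\lambda)h\rangle_{\mathcal H}.$$
Hence $\langle K_x,(\Sigma+\lambda)^{-1}K_x\rangle_{\mathcal H}\le C^2\lambda^{-p}$.

We use the dimension-free inequality of Oliveira (2010, Lemma 1). Let $Z_i$ be i.i.d. vectors in a separable Hilbert space with $\|Z_i\|^2\le U$ and $\mathbf E[Z_i\otimes Z_i]\preceq I$. Then $\frac1n\sum_i Z_i\otimes Z_i$ is within $1/2$ of its mean in operator norm, except with probability at most $(2n)^2e^{-cn/U}$. Here $c>0$ is an absolute constant.

Take $Z_i=(\Sigma+\lambda_*)^{-1/2}K_{X_i}$ and $U=C^2n^{p/(\beta+p)}$. With probability $1-O(1/n)$ we obtain $\pm(\hat\Sigma-\Sigma)\preceq\frac12(\Sigma+\lambda_*)$, which implies both claims. ∎

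Our estimators are clipped, so failure of this event adds $O(1/n)$ to the risk. We condition on the event here and in A.2.

*Proof of Theorem 1.* Let $n=\lfloor n_{ta}/2\rfloor$ and $\lambda=\lambda_*$. Let $V$ be the span of the eigenvectors of $\hat\Sigma$ with eigenvalue at least $\lambda$. By Lemma 1,
$$\dim V\le2\operatorname{tr}\big(\hat\Sigma(\hat\Sigma+\lambda)^{-1}\big)\le4C^2\lambda^{-p}.$$
The minimizer $w_\lambda$ in $A_w(\lambda)$ satisfies $\|w_\lambda-w\|^2\le\lambda^\beta$ and $\|w_\lambda\|_{\mathcal H}^2\le\lambda^{\beta-1}$. Its component $h$ orthogonal to $V$ in $\mathcal H$ satisfies
$$\|h\|^2\le2\langle h,(\hat\Sigma+\lambda)h\rangle_{\mathcal H}\le4\lambda^\beta.$$

Let $\mathcal N$ be a minimal $1/n$-net, in the norm of $\mathcal H$, of the ball of radius $\lambda^{(\beta-1)/2}$ in $V$. Then $\log|\mathcal N|=O(\lambda^{-p}\log n)$. Since $G$ is Lipschitz, one of the functions $[G(\hat f^{so},[v])]$, $v\in\mathcal N$, has squared error $O(\|\hat f^{so}-f^{so}\|^2+\lambda^\beta)$.

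Choose among these functions by least squares on $n$ fresh target examples. For bounded functions and labels, the expected excess risk is at most twice the smallest one plus $O((1+\log|\mathcal N|)/n)$ (Györfi et al., 2002, Theorem 7.1). The result follows because $\lambda^{-p}/n=\lambda^\beta$. ∎

### A.2 Proof of Theorem 2

Condition also on $\hat f^{so}$. Put $\Delta=|\hat f^{so}-f^{so}|\le2$ and
$$\bar r=n^{-1/2}\sum_{i=0}^J\lambda_i^{(\beta-p)/2}.$$
Since $\lambda_*\le\lambda_J<2\lambda_*$, we have $\bar r=O(r(n))$ and $\lambda_J^\beta=O(r(n))$. Define
$$e_t=\bar G(f^{so},v_t)-f^{ta},\qquad\bar e=\frac1n\sum_{t=1}^n\mathbf E\|e_t\|^2.$$
The iterates are bounded for fixed $n$, so $\bar e$ is finite. Let $\mathbf E_t$ denote expectation given the past. By (2), for $h\in\mathcal H$,
$$\mathbf E_t\langle\xi_t,h\rangle_{\mathcal H}=\langle e_t+b_t,h\rangle,\qquad|b_t|\le L\Delta^\gamma.\tag{3}$$

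**Upper estimate.** Let $w_i$ be the minimizer in $A_w(\lambda_i)$, let $w_{-1}=0$, and put $d_i=w_i-w_{i-1}$. Assumption 3 gives $\|d_i\|^2+\lambda_i\|d_i\|_{\mathcal H}^2=O(\lambda_i^\beta)$. By Lemma 1, $\langle d_i,(\hat\Sigma+\lambda_i)d_i\rangle_{\mathcal H}=O(\lambda_i^\beta)$ as well.

Let $\Xi=\sum_t\xi_t$. Since $v_t=-\Lambda\sum_{t'<t}\xi_{t'}$,
$$\sum_t\langle\xi_t,v_t\rangle_{\mathcal H}=-\tfrac12\langle\Xi,\Lambda\Xi\rangle_{\mathcal H}+\tfrac12\sum_t\langle\xi_t,\Lambda\xi_t\rangle_{\mathcal H}.$$
Applying Young's inequality to each term of $w_J=\sum_id_i$ gives
$$-\langle\Xi,w_J\rangle_{\mathcal H}\le\tfrac12\langle\Xi,\Lambda\Xi\rangle_{\mathcal H}+\sum_i\frac{\langle d_i,(\hat\Sigma+\lambda_i)d_i\rangle_{\mathcal H}}{2\eta_i}.$$
The last sum is $O(n\bar r)$.

Lemma 1 gives $\langle K_x,\Lambda K_x\rangle_{\mathcal H}\le2C^2\bar r$. The two coefficients in $\xi_t$ are bounded in absolute value by $|e_t(X)|+2L+2$ and by $2L$. Hence $\mathbf E_t\langle\xi_t,\Lambda\xi_t\rangle_{\mathcal H}=O(\bar r(1+\|e_t\|^2))$. Adding the two displays and using (3),
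$$\frac1n\sum_t\mathbf E\langle e_t+b_t,v_t-w_J\rangle\le O\big(\bar r(1+\bar e)\big).\tag{4}$$

**Lower estimate.** The function $\bar G$ is increasing and $L$-Lipschitz in $b$, and its slope is $L$ outside $[-1,1]$. Therefore, pointwise,
$$e_t(v_t-w)\ge e_t^2/L,\qquad|v_t-w|\le2+|e_t|/L.\tag{5}$$
Writing $\|\cdot\|_1$ for the norm of $L_1(P)$, we obtain
$$\begin{aligned}\langle e_t+b_t,v_t-w_J\rangle&\ge\frac{\|e_t\|^2}L-2\|b_t\|_1-\frac{\|b_t\|\|e_t\|}L-(\|e_t\|+\|b_t\|)\lambda_J^{\beta/2}\\&\ge\frac{\|e_t\|^2}{2L}-O\big(\|b_t\|_1+\|b_t\|^2+\lambda_J^\beta\big).\end{aligned}$$
Since $\gamma\le2$, we have $\|b_t\|_1\le L\|\Delta\|^\gamma$ and $\|b_t\|^2\le4L\|b_t\|_1$.

Combine this with (4). As $\bar r\to0$, the term $\bar r\bar e$ can be absorbed for large $n$, which gives $\bar e=O(\|\Delta\|^\gamma+r(n))$. For bounded $n$ the theorem is trivial.

By convexity, the output has risk at most $2\bar e+2L^2\|\Delta\|^2=O(\|\Delta\|^\gamma+r(n))$. Jensen's inequality gives $\mathbf E\|\Delta\|^\gamma\le\varepsilon^\gamma$, proving the first claim. The second follows from Section 2.2 with $n=\lfloor n_{ta}/2\rfloor$. ∎

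If the slope of $G$ in $b$ is at least $c>0$, the second inequality in (5) can be replaced by $|v_t-w|\le|e_t|/c$. The term $\|b_t\|_1$ then disappears. With $G_1=0$ we have $\|b_t\|^2\le L^2\|\Delta\|^2$, so the source term is $O(\varepsilon^2)$, with a constant depending on $c$.

### A.3 Proof of Theorem 3

The construction has one level for each integer $j\ge j_0$, where $j_0$ is a large constant. We omit the index $j$ when the level is clear. Set
$$\ell=j^2,\qquad k=\ell\lceil\log_2j\rceil,\qquad q=2^{-k},\qquad\pi=2^{-j},$$
$$D=1+k(2^\ell-1),\qquad B=\sum_{i<\ell}\binom ki\le(ek/\ell)^\ell,$$
$$\delta=q^{1/\gamma},\qquad\zeta=2k^4\delta,\qquad M=\big\lfloor\pi\zeta^{-2p/\beta_{so}}/D\big\rfloor.$$
As $j\to\infty$,
$$k,\ D,\ B,\ 1/\pi=2^{o(k)},\qquad M=2^{\Theta(k)},\qquad k_{j+1}/k_j\to1,\qquad\zeta_{j+1}/\zeta_j\to0.\tag{6}$$
The last statement uses $k_{j+1}-k_j\ge2j+1$.

#### The design and the kernel

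Let $\mathbb F$ be the field with $2^\ell$ elements, and let $\mathcal X_j=\mathbb F^k\times\{1,\dots,M\}$. We write its points as $(x,c)$ and call $c$ the *cell*. The design $P$ spreads mass $\pi$ uniformly on $\mathcal X_j$ and puts the remaining mass on one extra point. Points are encoded as distinct dyadic rationals in $[0,1]$, using $\mathrm{poly}(j)$ bits at level $j$. Functions defined on a level are extended by zero.

Let $U_j$ be the space of functions $\sum_ih_i(x_i)$ on $\mathcal X_j$, and let $V_j\supset U_j$ be the space of functions $\sum_ih_{c,i}(x_i)$. Their dimensions are $D$ and $MD$. The orthogonal projections onto them in $L_2(P)$ have kernels
$$\Pi_U=\pi^{-1}\Big(1+\sum_{i=1}^k\big(2^\ell\mathbf 1\{x_i=x_i'\}-1\big)\Big),\qquad\Pi_V=M\,\mathbf 1\{c=c'\}\,\Pi_U.$$
Their diagonal values are $D/\pi$ and $MD/\pi$. On $\mathcal X_j\times\mathcal X_j$ define
$$K=\alpha\Pi_U+\alpha'(\Pi_V-\Pi_U),\qquad\alpha=(\pi/D)^{1/p},\qquad\alpha'=(\pi/(MD))^{1/p}.$$
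Set $K=0$ for all other pairs.

**Lemma 2.** *The pair $(K,P)$ satisfies Assumption 2. If $f\in V_j$, $\beta\in(0,1]$ and $\|f\|^2\le(\alpha')^\beta$, then $A_f(\lambda)\le\lambda^\beta$ for all $\lambda>0$.*

*Proof.* The diagonal of $K$ is at most $\alpha^{1-p}+(\alpha')^{1-p}\le2$. The eigenvalues at level $j$ are $\alpha$ and $\alpha'$, with multiplicities at most $\pi\alpha^{-p}$ and $\pi(\alpha')^{-p}$. Since $\sum_j\pi_j\le1$, at most $2t^{-p}$ eigenvalues are at least $t$. Thus $\mu_i\le(2/i)^{1/p}$.

For $u\in U_j$,
$$\|u\|_\infty\le\sqrt{D/\pi}\,\|u\|=\alpha^{-p/2}\|u\|=\|u\|_{\mathcal H}^p\|u\|^{1-p}.$$
The same bound holds on $V_j\ominus U_j$, using $\alpha'$. All these spaces are mutually orthogonal in both $\mathcal H$ and $L_2(P)$. At most two of them contribute at any point, so $\|h\|_\infty\le2\|h\|_{\mathcal H}^p\|h\|^{1-p}$ for $h\in\mathcal H$.

Finally, taking $h=0$ or $h=f$ in the definition of $A_f$ gives
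$$A_f(\lambda)\le\|f\|^2\min\{1,\lambda/\alpha'\}\le\|f\|^2(\lambda/\alpha')^\beta.\qquad∎$$

#### The target function

Fix distinct $\omega_1,\dots,\omega_k\in\mathbb F$. Identify $s\in\mathbb F^\ell$ with the polynomial $s(\omega)=\sum_{r<\ell}s_r\omega^r$. Call $s$ *good* if $s(\omega_i)\ne0$ for all $i$. A uniform $s$ is good with probability at least $1-k2^{-\ell}=1-o(1)$.

Let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the trace, and put
$$z_i=\operatorname{Tr}(s(\omega_i)x_i)\in\{0,1\},\qquad u_s=\sum_{i=1}^kz_i\in\{0,\dots,k\}.$$
For good $s$ and uniform $x$, the $z_i$ are independent fair bits. Split the expansion
$$\mathbf 1\{u_s=0\}=q\sum_{T\subseteq\{1,\dots,k\}}(-1)^{\sum_{i\in T}z_i}=\mathrm{Lo}(u_s)+\mathrm{Hi}(u_s)$$
into the terms with $|T|<\ell$ and those with $|T|\ge\ell$. Each part is symmetric in the $z_i$. Thus $\mathrm{Lo}$ and $\mathrm{Hi}$ are functions on $\{0,\dots,k\}$ that do not depend on $s$. They satisfy $|\mathrm{Lo}|\le qB$ and $|\mathrm{Hi}|\le1$.

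Let $\theta=\sqrt\alpha/(2kB)=2^{-o(k)}$. On $\mathcal X_j$ define the auxiliary function and the target by
$$w_s=\theta(1-u_s),\qquad\phi_s=\theta\,\mathrm{Hi}(u_s).$$
We have $w_s\in U_j$ and $|w_s|\le\theta k\le\sqrt\alpha$, so $\|w_s\|_{\mathcal H}\le1$. Hence $A_{w_s}(\lambda)\le\min\{1,\lambda\}\le\lambda^{\beta_w}$. For good $s$, Parseval's identity and (6) give
$$\|\phi_s\|^2=\rho:=\pi\theta^2q^2(2^k-B)=q^{1+o(1)}.\tag{7}$$

The source has to supply the difference between $\phi_s$ and $\sigma(w_s)$. Define
$$\psi(u)=\theta\,\mathrm{Hi}(u)-\sigma(\theta(1-u)).$$
The value $\sigma(\theta(1-u))$ is $\theta$ at $u=0$ and $0$ at $u=1$. For $u\ge2$ its absolute value is at most $e^{-1/(\theta k)}\le\exp(-2^{\ell/2})\le q/2$. Therefore
$$\psi(u_s)+\sigma(w_s)=\phi_s,\qquad|\psi|\le\theta qB+q/2\le q.\tag{8}$$

#### Hardness of the target

Fix an efficient learner and a constant $\kappa'$. A *trial* at level $j$ is a choice of the two sample sizes, and of $1/\varepsilon$ in the case of Theorem 4, each at most $2^{\kappa'k}$.

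In a trial, the target sample has $\pm1$ labels with regression function $\phi_s$. The learner's other inputs are drawn independently from a law that does not depend on $s$. We require that this law can be sampled in time $2^{O(k)}$ given $j$ and the trial. The trial *succeeds* if, for every good $s$,
$$\Pr\big(\|\hat f^{ta}-\phi_s\|^2\le\rho/4\big)\ge1/2.$$

**Lemma 3.** *Under the LPN hypothesis, only finitely many levels have a successful trial.*

*Proof.* Take an oracle in dimension $N=\ell^2$. Choose a basis of $\mathbb F$ over $\mathbb F_2$ for the queries and its trace-dual basis for the secret. An LPN example then consists of a uniform $\mathbf a\in\mathbb F^\ell$ and a sign $y$ with
$$\mathbf E[y\mid\mathbf a]=\tfrac12(-1)^{\operatorname{Tr}(\sum_rs_r\mathbf a_r)}.$$
For $|T|\ge\ell$, the linear map
$$\Gamma_T:\mathbb F^k\to\mathbb F^\ell,\qquad(\Gamma_Tx)_r=\sum_{i\in T}\omega_i^rx_i,$$
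is onto, because its matrix contains an invertible Vandermonde matrix. Moreover $\sum_rs_r(\Gamma_Tx)_r=\sum_{i\in T}s(\omega_i)x_i$.

Generate a target example as follows.

1. Draw a point from $P$. If it lies outside $\mathcal X_j$, return it with a fair sign. Otherwise keep only its cell $c$.
2. Draw a uniform subset $T$ of $\{1,\dots,k\}$. If $|T|<\ell$, take a uniform $x$ and a fair sign $y$. Otherwise obtain $(\mathbf a,y)$ from the oracle and draw $x$ uniformly from $\Gamma_T^{-1}(\mathbf a)$.
3. Return $(x,c)$. Its label is $y$ with probability $2\theta$ and a fresh fair sign otherwise.

For every $T$ the vector $x$ is uniform. So the input has law $P$, and $x$ is independent of $T$. Under LPN, averaging over $T$ gives $\mathbf E[y\mid x]=\frac12\mathrm{Hi}(u_s)$, so the label has conditional mean $\phi_s$. Under the null oracle the label is a fair sign independent of the input.

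The distinguisher runs all $2^{O(k)}$ trials on such examples and clips each output. It accepts if, for some trial, the average of $Y\hat f^{ta}(X)$ over $2^{3k}$ fresh examples exceeds $\rho/4$. By Hoeffding's inequality and (7), each average differs from its mean by less than $\rho/4$, except with probability $\exp(-2^{k-o(k)})$.

Under the null oracle all the means are zero, so the acceptance probability is $o(1)$. Under LPN, $\|\hat f^{ta}-\phi_s\|^2\le\rho/4$ implies $\langle\hat f^{ta},\phi_s\rangle\ge\rho/2$. If some trial succeeds, the acceptance probability is therefore at least $1/2-o(1)$.

With probability $1-o(1)$ no sampled point has level above $k^2$; we reject if one does. The running time is then $2^{O(k)}=2^{O(\sqrt N\log N)}$. Infinitely many levels with a successful trial would contradict the hypothesis. ∎

#### The transformation

Let $\varphi(t)=(1-4t^2)_+^3$ and define
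$$g(a)=\sum_{j\ge j_0}\ \sum_{S=0}^{k_j^2(k_j+1)}\psi_j\big(S\bmod(k_j+1)\big)\,\varphi\big(a/\delta_j-k_j^4-S\big).$$
The bumps of level $j$ lie in $[\zeta_j/4,\zeta_j]$. By (6), the supports of all the bumps have disjoint interiors. In particular $g(0)=0$ and
$$g\big(\delta(k^4+S)\big)=\psi\big(S\bmod(k+1)\big)\qquad\text{for integers }0\le S\le k^2(k+1).\tag{9}$$

Each bump has width $\delta$ and, by (8), height at most $q=\delta^\gamma$. Its slope is at most $\delta^{\gamma-1}\|\varphi'\|_\infty$, so $g$ is Lipschitz.

If $\gamma>1$, these slopes tend to zero with the level, so $g$ is continuously differentiable. The derivative of each bump is $(\gamma-1)$-Hölder with constant $\|\varphi''\|_\infty$ and vanishes at both ends of the bump. Hence $g'$ is $(\gamma-1)$-Hölder with constant $2\|\varphi''\|_\infty$.

Thus $G(a,b)=g(a)+\sigma(b)$ satisfies Assumption 1. It depends on neither $s$ nor the sample sizes.

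#### The source function

For each cell $c$, index $i\le k$ and element $v\in\mathbb F$, draw $k+1$ *shares*
$$R_{c,i,v,0},\dots,R_{c,i,v,k}\in\{0,\dots,k\}$$
uniformly subject to
$$\sum_{r=0}^kR_{c,i,v,r}\equiv\operatorname{Tr}(s(\omega_i)v)\pmod{k+1}.$$
Do this independently for different triples $(c,i,v)$. Any $k$ of all the shares are then independent and uniform. On $\mathcal X_j$ put
$$f_R(x,c)=\delta\Big(k^4+\sum_{i=1}^k\sum_{r=0}^kR_{c,i,x_i,r}\Big).$$

We have $f_R\in V_j$ and $0\le f_R\le\zeta$. The choice of $M$ gives $\zeta^2\le(\alpha')^{\beta_{so}}$, so $f_R$ satisfies Assumption 4 by Lemma 2.

The double sum is congruent to $u_s$ modulo $k+1$, and $0\le u_s\le k$. By (8) and (9),
$$G(f_R,w_s)=\phi_s\quad\text{for every outcome of the shares}.\tag{10}$$
Outside $\mathcal X_j$ both sides vanish.

Let $\nu_s$ be the law of a source sample with $\pm1$ labels and regression function $f_R$, averaged over $R$. Let $\nu$ be the corresponding law when all shares are independent and uniform, with no constraint. The law $\nu$ does not depend on $s$. It can be sampled in time $2^{O(k)}$ when $n_{so}=2^{O(k)}$.

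**Lemma 4.** *If $n_{so}\le M/\zeta^2$, the total variation distance between $\nu_s$ and $\nu$ is at most $M/\sqrt{k!}=o(1)$.*

*Proof.* Condition on the inputs. Labels outside $\mathcal X_j$ are fair signs under both laws. Under both laws, different cells are independent.

Consider a cell that contains $t$ sample points $X_1,\dots,X_t$. Relative to the uniform law on $\{\pm1\}^t$, its labels have density
$$\sum_{I\subseteq\{1,\dots,t\}}\Big(\prod_{i\in I}y_i\Big)\,\mathbf E_R\prod_{i\in I}f_R(X_i).$$
If $|I|\le k$, the last product is a polynomial of degree at most $k$ in the shares. Its expectation is then the same under both laws. If $|I|>k$, both expectations lie in $[0,\zeta^{|I|}]$. By Cauchy–Schwarz and Parseval, the total variation distance in this cell is at most
$$\Big(\sum_{r>k}\binom tr\zeta^{2r}\Big)^{1/2}.$$

The count $t$ is binomial with parameters $n_{so}$ and $\pi/M$. Therefore
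$$\mathbf E\binom tr\le\frac{(n_{so}/M)^r}{r!}\le\frac{\zeta^{-2r}}{r!}.$$
By Jensen's inequality, the expected distance in one cell is at most $(\sum_{r>k}1/r!)^{1/2}\le1/\sqrt{k!}$. Sum over the $M$ cells. The bound tends to zero because $M=2^{O(k)}$. ∎

*Proof of Theorem 3.* Given $n_{so}$, take the least $j$ with $M/\zeta^2\ge n_{so}$. By (6),
$$M/\zeta^2=\delta^{-2(\beta_{so}+p)/\beta_{so}+o(1)}.$$
Minimality of $j$ and $k_j/k_{j-1}\to1$ give $\delta=\varepsilon_{so}^{1+o(1)}$. By (7), $\rho=\varepsilon_{so}^{\gamma+o(1)}$. Both sample sizes are at most $2^{\kappa'k}$ for a constant $\kappa'$.

Suppose the worst-case risk at $(n_{so},n_{ta})$ is at most $\rho/16$. For good $s$, every pair $(f_R,w_s)$ is admissible and has target $\phi_s$ by (10). Average over $R$ and apply Markov's inequality. With a source sample drawn from $\nu_s$, we get $\|\hat f^{ta}-\phi_s\|^2\le\rho/4$ with probability at least $3/4$.

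By (10), the target sample is independent of $R$ and of the source sample. Lemma 4 therefore lets us replace $\nu_s$ by $\nu$ at a cost of $o(1)$ in probability. This gives a successful trial at level $j$.

By Lemma 3 this can happen at only finitely many levels. For all large $n_{so}$ the risk thus exceeds $\rho/16\ge\varepsilon_{so}^{\gamma+\eta}$. ∎

### A.4 Proof of Theorem 4

We use the following bound here and in A.5. Consider two samples of size $n$ with $\pm1$ labels and regression functions $f$ and $f'$, where $|f'|\le1/2$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence and applying Pinsker's inequality gives
$$\mathrm{TV}\le\sqrt n\,\|f-f'\|.\tag{11}$$

Take the least $j$ with $q\le\tau/10$. Then $\rho=\tau^{1+o(1)}$, and $n_{so}$, $n_{ta}$ and $1/\varepsilon$ are all $2^{O(k)}$. For good $s$, let
$$f^{so}=\psi(u_s)\text{ on }\mathcal X_j,\qquad\hat f^{so}=0,\qquad w=w_s.$$
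By (8), the hypothesis has error at most $q\le\varepsilon$ everywhere, and the target is $\phi_s$. By (11), the source sample is within $1/10$ in total variation of a sample with fair labels.

Suppose the worst-case risk is at most $\rho/16$. Run the learner with the zero hypothesis and fair source labels. By Markov's inequality, it has squared error at most $\rho/4$ with probability at least $3/4-1/10$. This is a successful trial, which Lemma 3 rules out for small $\tau$. ∎

### A.5 Proof of Corollary 1

Theorem 2 gives the upper bound, and Theorem 3 gives the source term of the lower bound. It remains to prove two lower bounds in $n=n_{ta}$. For both we take $f^{so}=0$, so that $f^{ta}=\sigma(w)$.

**The bound $n^{-1/2-o(1)}$.** Take the least $j$ with $q\le n^{-1/2}/10$, so that $\rho=n^{-1/2+o(1)}$. Let $w=w_s$. By (8) and (7), $\|\sigma(w_s)-\phi_s\|\le q\le\sqrt\rho/4$ for large $n$.

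A worst-case risk of at most $\rho/64$ would give $\|\hat f^{ta}-\phi_s\|\le\sqrt\rho/2$ with probability at least $3/4$. By (11), drawing the target labels from $\phi_s$ instead lowers this probability by at most $1/10$. This would be a successful trial, which Lemma 3 rules out for large $n$.

**The bound $n^{-\beta_w/(\beta_w+p)-o(1)}$.** This bound holds for all learners. Put $h^2=(\alpha')^{\beta_w}=M^{-\beta_w/p+o(1)}$ and take the least $j$ with $M/h^2\ge n$. For $\mathbf t\in\{0,1\}^M$, let $w(x,c)=h\,\mathbf t_c$ on $\mathcal X_j$. These functions are admissible by Lemma 2, and $\sigma(w)=w$.

Changing one coordinate of $\mathbf t$ changes the target on one cell, by squared distance $\pi h^2/M$. By (11), it changes the law of the sample by at most $\sqrt\pi\le1/2$ in total variation. Assouad's lemma gives risk at least a constant times $\pi h^2=n^{-\beta_w/(\beta_w+p)+o(1)}$. ∎
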